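\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}[theorem]{Remark}

\newcommand{\Em}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\lmax}{\bar\lambda}
\newcommand{\lmin}{\underline{\lambda}}

\begin{document}

\begin{center}
{\large\bf A short proof of a corrected error bound\\
for estimating exponential convolution}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note concerns the importance sampling estimator of Gertsbakh, Neuman and
Vaisman for the probability that a sum of $n$ independent exponential random
variables is at most $1$. Their main theorem bounds its relative second moment
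by $\sqrt n\,e^{2(\lmax-\lmin)+1}$, where $\lmax$ and $\lmin$ are the largest
and the smallest rate. The theorem is stated for all rates, but its proof needs
$\lmin\le n/2$, and we show that the unrestricted statement is false. We prove
in a few lines that the bound $\sqrt n\,e^{\lmax-\min\{\lmin,n\}+1}$ holds for
all positive rates. For $\lmin\le n$ this is the original inequality with the
factor $2$ removed from the exponent. The proof compares the largest value of
the estimator with its mean and uses no special functions.
\end{abstract}

\section{Introduction}

Sums of exponential random variables arise in the Monte Carlo study of network
reliability. In the {\it Evolution Monte Carlo} method \cite{GS}, the edges of a
graph appear at exponential times. Given their order of appearance, the time
needed to connect the terminals is a {\it Hypoexponential} random variable. One
therefore has to evaluate
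\begin{equation}\label{ell}
  \ell=\Pm(X_1+\dots+X_n\le 1),
\end{equation}
where the $X_i\sim\exp(\lambda_i)$ are independent, with rates $\lambda_i>0$.
Throughout, $\lmax=\max_i\lambda_i$ and $\lmin=\min_i\lambda_i$.

\medskip\noindent
There are two usual ways to compute $\ell$ exactly.
\begin{itemize}
\item For distinct rates there is a closed formula \cite{Ross}. In floating
point arithmetic it breaks down when the rates are close together.
\item One can obtain $1-\ell$ from a matrix exponential \cite{Botev}. This is
more robust, but the subtraction from $1$ loses a very small $\ell$. Examples of
both failures are given in \cite{GNV}.
\end{itemize}
Among randomized methods, the following are the closest to this note.
\begin{itemize}
\item Gertsbakh, Neuman and Vaisman \cite{GNV} introduced an
{\it Importance Sampling (IS)} estimator $Z$ that draws every summand from
$\exp(n)$. Their main theorem \cite[Theorem A.2]{GNV} asserts that
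\begin{equation}\label{old}
  \frac{\Em(Z^2)}{(\Em Z)^2}\le \sqrt n\,e^{2(\lmax-\lmin)+1}.
\end{equation}
They reduce each of the two moments to an integral against the Erlang density,
rewrite the integrals as functions of incomplete gamma type, and estimate those
functions. We know of no other proof.
\item Ben Rached, Haji-Ali, Rubino and Tempone \cite[Section 4.1]{BHRT} use the
same sampling law for i.i.d.\ summands whose density has a positive limit at
zero. For a related estimator with Log-normal summands, they combine a pointwise
bound on the likelihood ratio with Stirling's formula
\cite[Section 4.3.2]{BHRT}.
\item Ben Rached, Botev, Kammoun, Alouini and Tempone \cite[Section III]{BBKAT}
sample conditionally on a larger event. Their estimator takes a single nonzero
value, which they compare with a lower bound on its mean. They also use the
uniform law on a simplex as a proposal for conditioned exponential variables.
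\end{itemize}

Inequality (\ref{old}) cannot be proved exactly as stated in \cite{GNV}, that
is, for all rates. For every $n$ it fails at $\lambda_1=\dots=\lambda_n=6n$
(Proposition~\ref{counter}), and the argument of \cite{GNV} tacitly assumes
$\lmin\le n/2$ (Remark~\ref{gap}). We prove that for all positive rates
\begin{equation}\label{new}
  \frac{\Em(Z^2)}{(\Em Z)^2}\le \sqrt n\,e^{\lmax-\min\{\lmin,n\}+1}.
\end{equation}
This implies (\ref{old}) whenever $2\lmin\le n+\lmax$. That range contains all
rates with $\lmin\le n$, and hence every case covered by the original argument.
It also contains every case with $\ell\le1/2$ (Remark~\ref{rare}).

The proof starts from the fact that $0\le Z\le M$ implies
$\Em(Z^2)\le M\,\Em Z$. This is the standard bounded likelihood ratio argument
of rare-event simulation; see, for example, \cite{JS}. Our observation is that
it suffices here, with no loss in the constant. The second moment then needs no
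integration, and the first is at least the volume of a simplex times the minimum
of a density. The Erlang law and the incomplete gamma estimates are not needed.

Section~\ref{IS.sec} recalls the algorithm and states the bound on its relative
error. Section~\ref{num.sec} evaluates the bound on the examples of \cite{GNV},
and Section~\ref{concl.sec} sums up. The proofs are in Appendix~\ref{proofs}.

\section{{\it IS} Algorithm}\label{IS.sec}

For $y\in[0,\infty)^n$ write
\[
  f(y)=\prod_{i=1}^n\lambda_ie^{-\lambda_iy_i},\qquad
  g(y)=\prod_{i=1}^n ne^{-ny_i},
\]
and let $\Delta=\{y\in[0,\infty)^n: y_1+\dots+y_n\le1\}$. Let
$Y=(Y_1,\dots,Y_n)$ have density $g$, so that its coordinates are independent
$\exp(n)$ variables. The estimator of \cite{GNV} is
\begin{equation}\label{Z}
  Z=1_{\{Y\in\Delta\}}\,\frac{f(Y)}{g(Y)}.
\end{equation}

\begin{alg}[{\it IS} Algorithm of \cite{GNV}]\label{alg.IS}\mbox{}\\
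{\it Input:} the rates $\lambda_1,\dots,\lambda_n$ and a sample size $N$.\\
{\it Output:} an estimate $\widehat\ell$ of (\ref{ell}).
\begin{enumerate}
\item Draw $N$ independent copies of $Y$.
\item Evaluate (\ref{Z}) on each copy, obtaining $Z_1,\dots,Z_N$.
\item Return $\widehat\ell=(Z_1+\dots+Z_N)/N$.
\end{enumerate}
\end{alg}

By Lemma~\ref{unbiased} the output has mean $\ell$. Its relative error
$RE=(\operatorname{Var}\widehat\ell\,)^{1/2}/\ell$ therefore satisfies
$N\cdot RE^2=\Em(Z^2)/(\Em Z)^2-1$, and Theorem~\ref{main} gives the following.

\begin{cor}\label{re}
For all $n,N\ge1$ and all positive rates, Algorithm~\ref{alg.IS} has
\[
  RE\le\sqrt{\frac{\sqrt n\,e^{\lmax-\min\{\lmin,n\}+1}}{N}}.
\]
\end{cor}

\section{Numerical Results}\label{num.sec}

We ran no new simulations. Table~\ref{tab} evaluates the bounds on four sets of
rates taken from \cite{GNV}, with the sample size $N=100n$ used there.
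\begin{itemize}
\item {\bf Models 1 and 2:} ten equal rates, $0.03$ and $0.01$ respectively.
\item {\bf Model 3:} ten rates with $\lmin=0.009$ and $\lmax=0.011$.
\item {\bf Model 4:} the twelve rates $10.00,9.99,\dots,9.89$, which serve in
\cite{GNV} to show the instability of the closed formula.
\end{itemize}

\begin{table}[H]
\caption{The bounds, rounded, and the empirical errors reported in
\cite{GNV}}\label{tab}
\begin{center}
\begin{tabular}{c|c|c|c|c}
Model & Bound (\ref{old}) & Bound (\ref{new}) & Corollary~\ref{re}
      & Empirical $RE$\\ \hline\hline
1 & 8.60  & 8.60  & 0.0927 & 0.0598\\ \hline
2 & 8.60  & 8.60  & 0.0927 & 0.0605\\ \hline
3 & 8.63  & 8.61  & 0.0928 & 0.0319\\ \hline
4 & 11.73 & 10.51 & 0.0936 & not reported\\ \hline
\end{tabular}
\end{center}
\end{table}

\noindent
Model 4 has $n/2<\lmin\le n$. The original argument does not apply to it, but
Theorem~\ref{main} shows that (\ref{old}) still holds.

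\section{Conclusions}\label{concl.sec}

The relative error of the {\it IS} Algorithm is controlled by two pointwise
estimates on a simplex. They give a bound for all positive rates, which for
$\lmin\le n$ is at least as strong as (\ref{old}). Some restriction is necessary
in (\ref{old}), and the condition $\lmin\le n$ cannot be relaxed to
$\lmin\le cn$ with a constant $c>1$ independent of $n$. The restriction excludes
no rare event, so the efficiency claim of \cite{GNV} stands in the setting for
which the algorithm was designed.

\begin{thebibliography}{9}

\bibitem{BBKAT}
N.~Ben Rached, Z.~Botev, A.~Kammoun, M.-S.~Alouini and R.~Tempone.
On the sum of order statistics and applications to wireless communication
systems performances. arXiv:1711.04280, 2017.

\bibitem{BHRT}
N.~Ben Rached, A.-L.~Haji-Ali, G.~Rubino and R.~Tempone.
Efficient importance sampling for large sums of independent and identically
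distributed random variables. {\it Statistics and Computing}, 31:79, 2021.
arXiv:2101.09514.

\bibitem{Botev}
Z.~I.~Botev, P.~L'Ecuyer, G.~Rubino, R.~Simard and B.~Tuffin.
Static network reliability estimation via generalized splitting.
{\it INFORMS Journal on Computing}, 25(1):56--71, 2013.

\bibitem{CR}
J.~Chen and H.~Rubin.
Bounds for the difference between median and mean of gamma and Poisson
distributions. {\it Statistics \& Probability Letters}, 4(6):281--283, 1986.

\bibitem{GNV}
I.~Gertsbakh, E.~Neuman and R.~Vaisman.
Monte Carlo for estimating exponential convolution.
{\it Communications in Statistics -- Simulation and Computation},
44(10):2696--2704. Our citations and comments refer to the version
arXiv:1306.5417, 2013.

\bibitem{GS}
I.~B.~Gertsbakh and Y.~Shpungin.
{\it Models of Network Reliability: Analysis, Combinatorics, and Monte Carlo}.
CRC Press, 2009.

\bibitem{JS}
S.~Juneja and P.~Shahabuddin.
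Rare-event simulation techniques: an introduction and recent advances.
In {\it Simulation}, volume 13 of {\it Handbooks in Operations Research and
Management Science}, pages 291--350. Elsevier, 2006.

\bibitem{Ross}
S.~M.~Ross. {\it Introduction to Probability Models}. Academic Press, 2007.

\end{thebibliography}

\begin{appendices}

\section{Proofs}\label{proofs}

\begin{lemma}\label{unbiased}
The estimator (\ref{Z}) satisfies $\Em Z=\int_\Delta f=\ell$.
\end{lemma}

\begin{proof}
We have $\Em Z=\int_\Delta (f/g)\,g=\int_\Delta f$, and $f$ is the density of
$(X_1,\dots,X_n)$.
\end{proof}

\begin{theorem}\label{main}
For all $n\ge1$ and all $\lambda_1,\dots,\lambda_n>0$,
\[
  \frac{\Em(Z^2)}{(\Em Z)^2}\le\sqrt n\,e^{\lmax-m+1},
  \qquad\text{where } m=\min\{\lmin,n\}.
\]
Consequently (\ref{old}) holds whenever $2\lmin\le n+\lmax$, and in particular
whenever $\lmin\le n$.
\end{theorem}

\begin{proof}
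Put $\Lambda=\lambda_1\cdots\lambda_n$. Since $n-\lambda_i\le n-m$ and
$n-m\ge0$, every $y\in\Delta$ satisfies
\[
  \frac{f(y)}{g(y)}=\frac{\Lambda}{n^n}\,e^{\sum_i(n-\lambda_i)y_i}
  \le\frac{\Lambda}{n^n}\,e^{n-m}=:M,
  \qquad
  f(y)\ge\Lambda e^{-\lmax}.
\]
The first inequality gives $0\le Z\le M$, so $\Em(Z^2)\le M\,\Em Z$. The second
gives $\Em Z=\int_\Delta f\ge\Lambda e^{-\lmax}/n!$, because $\Delta$ has volume
$1/n!$. Hence
\[
  \frac{\Em(Z^2)}{(\Em Z)^2}\le\frac{M}{\Em Z}
  \le\frac{n!\,e^n}{n^n}\,e^{\lmax-m}\le\sqrt n\,e^{\lmax-m+1},
\]
by Stirling's bound $n!\le n^{n+1/2}e^{1-n}$. Finally,
$\lmax-m=\max\{\lmax-\lmin,\ \lmax-n\}$ is at most $2(\lmax-\lmin)$ when
$2\lmin\le n+\lmax$.
\end{proof}

Both classical facts used above are quickly checked. Passing to partial sums
maps $\Delta$, with determinant $1$, onto $\{0\le s_1\le\dots\le s_n\le1\}$,
which is one of $n!$ congruent parts of the unit cube. Stirling's bound, which
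is also the last step in \cite{GNV}, is the trapezoid rule for the concave
function $\log$:
\[
  \log n!-\tfrac12\log n\le\int_1^n\log x\,dx=n\log n-n+1 .
\]

The proof of the bound is now complete. The remaining statements explain why
(\ref{old}) needs a hypothesis.

\begin{prop}\label{counter}
If $\lambda_1=\dots=\lambda_n=cn$ with $c>1$, then
\begin{equation}\label{lower}
  \frac{\Em(Z^2)}{(\Em Z)^2}\ge
  \Big(\frac{c^2}{2c-1}\Big)^{n}\Big(1-\frac1{2c-1}\Big).
\end{equation}
For these rates, (\ref{old}) fails for every $n\ge1$ if $c=6$. For any fixed
$c>1$ it fails for all sufficiently large $n$.
\end{prop}

\begin{proof}
Let $W$ be a sum of $n$ independent $\exp((2c-1)n)$ variables. Then
\[
  \Em(Z^2)=\int_\Delta\frac{f^2}{g}
  =(c^2n)^n\int_\Delta e^{-(2c-1)n\sum_iy_i}\,dy
  =\Big(\frac{c^2}{2c-1}\Big)^{n}\,\Pm(W\le1).
\]
Markov's inequality gives $\Pm(W>1)\le\Em W=1/(2c-1)$. Since $\Em Z=\ell\le1$,
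we obtain (\ref{lower}).

For equal rates the right side of (\ref{old}) is $e\sqrt n$. The right side of
(\ref{lower}) grows exponentially in $n$, because $c^2>2c-1$. For $c=6$ it is
$\frac{10}{11}(\frac{36}{11})^n$, which equals $360/121>e$ at $n=1$. Increasing
$n$ by one multiplies it by $36/11$, while $e\sqrt n$ is multiplied by at most
$\sqrt2$.
\end{proof}

\begin{rem}\label{gap}
Display (19) of \cite{GNV} relies, after the substitution $t=xs$ in the integral
defining $I(n,x)$ there, on the inequality
\[
  \int_0^1s^{n-1}e^{xs}\,ds\le\frac{e^x}{n}\qquad\text{at } x=n-2\lmin .
\]
This is true for $x\ge0$ and strictly reversed for $x<0$. That argument
therefore establishes (\ref{old}) only for $\lmin\le n/2$.
\end{rem}

\begin{rem}\label{rare}
If $\ell\le1/2$, then $\lmin\le n$, so (\ref{old}) holds. Indeed, suppose that
$\lmin>n$. We may take $X_i=(n/\lambda_i)Y_i\le Y_i$, which gives
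$\ell\ge\Pm(\sum_iY_i\le1)$. The sum $\sum_iY_i$ has a gamma distribution with
mean $1$, and the median of a gamma distribution is strictly smaller than its
mean \cite{CR}. Hence $\ell>1/2$.
\end{rem}

\end{appendices}

\end{document}
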